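# Randomized Local Reduced Manifolds with Optimal Rate for Strongly Monotone Problems with $C^{1,\delta}$ Flux Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend local model order reduction with random boundary conditions to nonlinear elliptic systems $\operatorname{div}a(x,\nabla u)=0$ on interior cubic subdomains in dimension $d\ge2$. The flux is strongly monotone and Lipschitz continuous in the gradient, and only measurable in $x$. We first show that the local solutions of bounded energy have metric entropy $O(\log^d(1/\varepsilon))$ on the target subdomain, as for the Laplacian. If the derivative of the flux with respect to the gradient is also Hölder continuous, we construct a reduced manifold from $n$ Gaussian boundary conditions placed on $O(\log n)$ nested boundaries. With high probability it approximates all of these local solutions simultaneously, with error $\exp(-cn^{1/(d-1)})$. This is the rate recently established for linear problems, and no stably parametrized manifold has a better exponent for the Laplacian. Evaluating a point of the manifold takes $O(\log n)$ local nonlinear solves. For $d\ge3$, sampling on the outer boundary alone does not suffice: for every distribution of $n$ such boundary conditions there is a flux in our class for which, with probability at least $1/3$, the error is at least $n^{-C}$.

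## 1. Introduction

Simulations on large or strongly heterogeneous domains are often affordable only if the domain is split into subdomains and the solution is described by few unknowns on each. For linear elliptic partial differential equations (PDEs) with rough coefficients, the number of unknowns needed in the worst case is now known up to constants. Many material laws, however, are nonlinear. This paper determines the corresponding number for strongly monotone problems and shows that, for flux laws with a Hölder continuous derivative, random boundary conditions attain it.

In the linear theory one encloses a target subdomain $\Omega_{in}$ in an oversampling domain $\Omega$. A transfer operator maps boundary data on $\partial\Omega$ to the local solution on $\Omega_{in}$, and its leading left singular vectors span the optimal local spaces [1, 26]. Babuška and Lipton [1] bounded the error by $\exp(-n^{1/(d+1)-\epsilon})$. Ma [20] improved the exponent to $1/d$ and conjectured $1/(d-1)$. The conjecture was proved by Jin [14] and by Hauck, Ma, and Peterseim [12], using a determinant argument of Li and Wang [19]. Buhr and Smetana [4] showed, with tools from randomized linear algebra [11], that local solutions with random boundary conditions span nearly optimal spaces; see also [5]. They suggested that random boundary conditions might work for nonlinear PDEs too, and left the analysis open.

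For a linear transfer operator, the span of the random local solutions equals the image of the span of the random boundary conditions. We generalize the second description, which for a nonlinear PDE gives a reduced manifold. Our results are the following.

1. For strongly monotone, Lipschitz fluxes, the local solutions of bounded energy can be covered on $\Omega_{in}$ by $\exp(C\log^d(1/\varepsilon))$ sets of diameter $\varepsilon$. They lie within $C\exp(-cn^{1/(d-1)})$ of a uniformly Lipschitz image of an $n$-dimensional ball (Theorem 2.2). With high probability, $n$ random linear functionals identify them to this accuracy (Proposition 3.9).
2. If the flux is also $C^{1,\delta}$ in the gradient, an explicit manifold built from $n$ random boundary conditions on $O(\log n)$ nested boundaries attains this rate with high probability (Theorem 3.1). This is the main result.
3. The exponents are optimal already for the Laplacian (Proposition 4.1). For $d\ge3$, boundary conditions drawn on $\partial\Omega$ alone, independently of the flux, give at best an algebraic worst-case rate (Theorem 4.2).

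The mechanism behind the main result is as follows. Suppose that a local solution has been approximated with error $R$. The error then solves a linear PDE up to a remainder of order $R^{1+\delta}$, so random boundary conditions can reduce it to $R^{1+\nu}$ on a slightly smaller domain. The linear PDE depends on the target solution, and one sample has to serve all targets. By the first result, only $\exp(C\log^d(1/R))$ linearizations need to be considered. For each of them, $N$ samples fail with probability at most $R^{cN}$. The two quantities balance at $N\sim\log^{d-1}(1/R)$, the number needed for a single linear problem.

Nonlinear local reduction has been studied from several directions. Smetana and Taddei [27] train linear local spaces for nonlinear PDEs with random boundary conditions. Chen, Li, Lu, and Wright [6] learn local solution manifolds, whose low dimension they motivate by homogenization. Larson and Persson [17, 18] build multiscale manifolds from constrained nonlinear patch problems and prove localization estimates. To our knowledge, the rate $\exp(-cn^{1/(d-1)})$ has not been obtained for nonlinear problems with rough coefficients. The proofs in [12, 14] use Gram determinants on a linear space of solutions, and the infinite-dimensional range finders in [3, 16] concern linear operators.

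Several of our tools have classical sources. Iterated covering is a standard method in the theory of attractors [8], and logarithmic entropy bounds for analytic functions go back to [15]. Newton steps on shrinking domains are familiar from Nash–Moser iterations [23]. Identification by random functionals follows the embedding arguments in [13]. Our counterexample rests on the construction of Pliś [25] and Miller [22].

Section 2 contains the setting and the entropy bound. Section 3 presents and analyzes the randomized construction. Section 4 gives the lower bounds and a global error estimate, and section 5 concludes.

## 2. Optimal local approximation for strongly monotone problems

Let $d\ge2$ and $Q_r=(-r,r)^d$. We take $\Omega=Q_4$ and $\Omega_{in}=Q_1$. Functions have values in $\mathbb R^m$, and we use the seminorms
$$\|w\|_{r,p}:=\|\nabla w\|_{L^p(Q_r)},\qquad \|w\|_r:=\|w\|_{r,2}.$$

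**Assumption 2.1.** The flux $a:\Omega\times\mathbb R^{m\times d}\to\mathbb R^{m\times d}$ is measurable in $x$, and $a(\cdot,0)\in L^2(\Omega)$. We consider two conditions, required for almost all $x$ and all $\xi,\xi'$.

**(A1)** For some $0<\alpha\le\beta$,
$$(a(x,\xi)-a(x,\xi')):(\xi-\xi')\ge\alpha|\xi-\xi'|^2,\qquad |a(x,\xi)-a(x,\xi')|\le\beta|\xi-\xi'|.$$

**(A2)** The map $a(x,\cdot)$ is differentiable, and $|Da(x,\xi)-Da(x,\xi')|\le M|\xi-\xi'|^\delta$ for some $\delta\in(0,1]$.

A right-hand side in $H^{-1}$ can be absorbed into $a(\cdot,0)$. Small-strain elasticity is included: if the stress is Lipschitz and strongly monotone in the strain with constant $\alpha_0$, adding $\frac{\alpha_0}2((\operatorname{tr}\xi)I-\xi^T)$ to the flux leaves the PDE unchanged and gives (A1).

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on $d,m,\alpha,\beta$, and on $M,\delta$ when (A2) is assumed.

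A *solution on $Q_r$* is a function $u\in H^1(Q_r)$ with $\int a(x,\nabla u):\nabla\varphi=0$ for all $\varphi\in H^1_0(Q_r)$. By strong monotonicity, for each $g\in H^1(Q_r)$ there is exactly one solution $S_r(g)$ in $g+H^1_0(Q_r)$. Testing with $S_r(g)-S_r(g')-(g-g')$ gives
$$\|S_r(g)-S_r(g')\|_r\le\frac\beta\alpha\|g-g'\|_r.\tag{2.1}$$

The nonlinear transfer operator is $g\mapsto S_4(g)|_{\Omega_{in}}$, taken modulo constants. With $u_0:=S_4(0)$, we wish to approximate on $\Omega_{in}$ the set
$$\mathcal U:=\{u\text{ solution on }\Omega:\ \|u-u_0\|_4\le1\}.$$
Another radius $B$ reduces to this case by scaling, with $M$ replaced by $MB^\delta$.

**Theorem 2.2 (Size of the local solution set).** *Assume (A1).*

(i) *For $0<\varepsilon\le1/2$, the set $\mathcal U$ can be split into at most $\exp(C\log^d(1/\varepsilon))$ subsets of diameter at most $\varepsilon$ in $\|\cdot\|_1$.*

(ii) *For every $n$ there is a map $\Phi$ from the Euclidean unit ball of $\mathbb R^n$ to $H^1(\Omega_{in})/\mathbb R^m$, with Lipschitz constant at most $19$, such that*
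$$\sup_{u\in\mathcal U}\ \inf_{|y|\le1}\|u-\Phi(y)\|_1\le C\exp(-cn^{1/(d-1)}).$$

Part (ii) bounds the Lipschitz widths of $\mathcal U$ in the sense of [24]. It serves as the benchmark for section 3, as the Kolmogorov width does in the linear theory.

### 2.1. Covering the solution set layer by layer

The Caccioppoli inequality only involves the layer on which the cutoff function varies. A layer of width $h$ has $O(h^{1-d})$ cells of size $h$, and we show that boundedly many bits per cell suffice to shrink the diameter by a fixed factor.

**Lemma 2.3 (One layer).** *Assume (A1) and let $1\le r-h<r\le4$. A set of solutions on $Q_r$ with diameter at most $D$ in $\|\cdot\|_r$ can be split into at most $\exp(Ch^{1-d})$ subsets of diameter at most $D/8$ in $\|\cdot\|_{r-h}$.*

*Proof.* Let $\Sigma=Q_r\setminus\overline{Q_{r-h}}$ and $\chi(x)=\min\{1,(r-|x|_\infty)/h\}$. For two solutions $u,v$ and a constant $\kappa\in\mathbb R^m$, testing with $\chi^2(u-v-\kappa)$ gives
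$$\|u-v\|_{r-h}\le\frac{2\beta}{\alpha h}\|u-v-\kappa\|_{L^2(\Sigma)}.\tag{2.2}$$

Let $\ell=h/q$, with an integer $q\ge2$ to be chosen. Partition $\Sigma$ by a tensor grid into $N$ boxes with side lengths in $[\ell/2,\ell]$. Then $|\Sigma|\ell^{-d}\le N\le Cq^dh^{1-d}$. Since $d\ge2$, the graph joining boxes with a common face is connected. Fix a spanning tree.

Fix an element $\bar u$ of the given set. For any element $u$, let $w=(u-\bar u)/D$, so that $\|\nabla w\|_{L^2(\Sigma)}\le1$, and let $w_P$ be the mean of $w$ on the box $P$. The Poincaré inequality on single boxes and on adjacent pairs gives
$$\sum_P\|w-w_P\|_{L^2(P)}^2\le C\ell^2,\qquad \sum_{P\sim P'}|w_P-w_{P'}|^2\le C\ell^{2-d}.$$
Set $\varsigma=\ell|\Sigma|^{-1/2}$, and let $k_P\in\mathbb Z^m$ be a nearest lattice point to $w_P/\varsigma$. Summing over the edges of the tree,
$$\sum|k_P-k_{P'}|^2\le C(\ell^{2-d}\varsigma^{-2}+N)\le CN.$$
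The number of integer vectors satisfying this bound is at most
$$e^{CN}\Big(\sum_{k\in\mathbb Z}e^{-k^2}\Big)^{mN}\le e^{C'N}.$$

Put two solutions in the same subset if their vectors of tree differences agree. Their values $k_P$ then differ by a vector independent of $P$. Hence, for a suitable constant $\kappa$,
$$\|u-v-\kappa\|_{L^2(\Sigma)}\le CD(\ell+\varsigma|\Sigma|^{1/2})\le CDh/q.$$
For $q$ large enough, depending only on $d,m,\beta/\alpha$, the claim follows from (2.2). ∎

Applying the lemma to $K$ consecutive layers of width $t/K$ gives the next result.

**Proposition 2.4.** *Assume (A1). Let $1\le r-t<r\le4$ and $K\in\mathbb N$. A set of solutions on $Q_r$ with diameter at most $D$ in $\|\cdot\|_r$ can be split into at most $\exp(CK^dt^{1-d})$ subsets of diameter at most $8^{-K}D$ in $\|\cdot\|_{r-t}$.*

*Proof of Theorem 2.2.* Part (i) is Proposition 2.4 with $r=4$, $t=3$, and $K=\lceil\log_8(2/\varepsilon)\rceil$.

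For (ii), the successive splittings form a tree of depth $K$ in which each vertex has at most $\exp(CK^{d-1})$ children. The sets at depth $k$ have diameter at most $2\cdot8^{-k}$ in $\|\cdot\|_1$. Take the largest $K$ with $\exp(CK^{d-1})\le2^n$. We may assume $K\ge1$, since for bounded $n$ a constant map suffices.

By comparison of volumes, the unit ball of $\mathbb R^n$ contains $2^n$ points $b_i$ at mutual distance at least $1/2$. Assign to the leaf with address $(i_1,\dots,i_K)$ the point
$$y=\frac12\sum_{k=1}^K8^{1-k}b_{i_k},$$
and let $\Phi(y)$ be an element of that leaf. If two addresses first differ at position $k$, then
$$|y-y'|\ge\tfrac12\big(\tfrac12-\tfrac27\big)8^{1-k},\qquad \|\Phi(y)-\Phi(y')\|_1\le2\cdot8^{1-k}.$$
Thus $\Phi$ is $19$-Lipschitz on these points, and Kirszbraun's theorem extends it to the ball. The approximation error is at most $2\cdot8^{-K}$. ∎

Call a measurable field $A$ of linear maps on $\mathbb R^{m\times d}$ *admissible* if the flux $A(x)\xi$ satisfies (A1). The next corollary recovers the rate of [12, 14]. We include it because we need nonsymmetric systems and the dependence on $t$.

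**Corollary 2.5 (Linear problems).** *Let $A$ be admissible, $1\le r-t<r\le4$, and $L\ge1$. The space of solutions of $\operatorname{div}(A\nabla w)=0$ on $Q_r$, modulo constants, has a closed subspace of codimension at most $C(L/t)^{d-1}$ on which $\|w\|_{r-t}\le e^{-L}\|w\|_r$.*

*Proof.* By Proposition 2.4, restriction to $Q_{r-t}$ is compact. Let $k$ be the number of its singular values above $e^{-L}$. The image of the unit ball contains a $k$-dimensional ball of radius $e^{-L}$. Covering that ball takes at least $e^{kL}$ sets of diameter $e^{-2L}$. Proposition 2.4 with $K=\lceil2L\rceil$ therefore gives $kL\le CL^dt^{1-d}$. Take the orthogonal complement of the first $k$ right singular vectors. ∎

## 3. Approximating the range of a nonlinear transfer operator by random sampling

The map in Theorem 2.2 depends on a complete covering of $\mathcal U$ and is not practical. We now give a manifold with the same rate whose definition needs only random functions and a local solver.

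### 3.1. A nested randomized range finder

Identify $\Omega$ with the torus $\mathbb T=\mathbb R^d/8\mathbb Z^d$, and set
$$s=d+2,\qquad Y=H^s(\mathbb T),\qquad X=H^{(d+3)/2}(\mathbb T).$$
Then $Y\subset X\subset W^{1,\infty}(\mathbb T)$. The real trigonometric orthonormal basis $(e_k)$ of $Y$ satisfies $\sum_k\|e_k\|_X^2<\infty$. With independent standard normal coefficients $\theta_k$, the series
$$\gamma=\sum_k\theta_ke_k$$
therefore defines a Gaussian element of $X$. Our random boundary conditions are traces of copies of $\gamma$.

> **Algorithm 1: Nested randomized range approximation**
>
> **Input:** the dimension $n$ and the number $J$ of boundaries.
>
> 1. For $j=1,\dots,J$, set $r_j=2-\frac1{j+1}$, $t_j=\frac1{j(j+1)}$, and $n_j=\lfloor nt_j\rfloor$.
> 2. For each $j$, let $G_j$ be the span of $n_j$ independent copies of $\gamma$.
> 3. For $\mathbf g=(g_1,\dots,g_J)\in\mathbf G:=G_1\times\dots\times G_J$, define
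> $$v_{J+1}=u_0,\qquad v_j=S_{r_j}(v_{j+1}+g_j),\quad j=J,\dots,1.$$
>
> **Output:** the map $\Psi(\mathbf g)=v_1|_{\Omega_{in}}$.

With $r_0=1$ we have $r_j-r_{j-1}=t_j$. Since $\sum_jt_j<1$, the dimension of $\mathbf G$ is at most $n$. Each $\Psi(\mathbf g)$ is an exact solution on $\Omega_{in}$. Once $u_0$ is known, evaluating it takes $J$ local nonlinear solves.

Set $|\mathbf g|=\sum_j\|g_j\|_{r_j}$. Repeated use of (2.1) shows that
$$\|\Psi(\mathbf g)-\Psi(\mathbf g')\|_1\le(\beta/\alpha)^J|\mathbf g-\mathbf g'|.\tag{3.1}$$
For $J=O(\log n)$, the Lipschitz constant is thus polynomial in $n$.

### 3.2. An a priori error bound with high probability

**Theorem 3.1.** *Assume (A1) and (A2). There are constants $c,C,n_0$, depending only on $d,m,\alpha,\beta,M,\delta$, with the following property. If $n\ge n_0$ and $C\log n\le J\le\log^2n$, then with probability at least $1-\exp(-n/\log^5n)$ the output of Algorithm 1 satisfies*
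$$\sup_{u\in\mathcal U}\ \inf_{\mathbf g\in\mathbf G,\ |\mathbf g|\le C}\|u-\Psi(\mathbf g)\|_1\le\exp(-cn^{1/(d-1)}).$$

One draw thus serves all of $\mathcal U$, and no smallness of the nonlinearity is required. With $J=\lfloor\log^2n\rfloor$, the sampling uses no information about the flux.

The proof uses two known results. The first is the higher integrability theorem of Meyers [21]; see [10] for Lipschitz domains and [9, Chapter V] for systems. The perturbation proof of the global estimate applies unchanged to systems, because $|I-\alpha\beta^{-2}A|\le(1-\alpha^2/\beta^2)^{1/2}$ for admissible $A$.

**Theorem 3.2.** *There is $p_0=p_0(d,m,\alpha,\beta)>2$ such that the following holds for $2\le p\le p_0$. Let $A$ be admissible, $1\le r-t<r\le4$, and let $w\in H^1(Q_r)$ solve $\operatorname{div}(A\nabla w)=0$. Then*
$$\|w\|_{r-t,p}\le Ct^{-d/2}\|w\|_r.\tag{3.2}$$
*If $w\in g+H^1_0(Q_r)$ with $g\in W^{1,p}(Q_r)$, then*
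$$\|w\|_{r,p}\le C\|g\|_{r,p}.\tag{3.3}$$

Both estimates apply to the difference of two nonlinear solutions $u,v$, with the admissible coefficient $A=\int_0^1Da(x,\nabla v+\theta\nabla(u-v))\,d\theta$.

Since $Da$ is bounded, (A2) remains true for smaller exponents after enlarging $M$. We may therefore assume that
$$p:=2(1+\delta)\le p_0,\qquad\text{and we set}\qquad \sigma:=\tfrac12-\tfrac1p>0.$$

**Theorem 3.3** ([7]; [11, Proposition A.3]). *Let $\Theta$ be a $k\times N$ matrix with independent standard normal entries, where $2\le k\le N$. For $0<\tau\le1$, its pseudoinverse satisfies*
$$\mathbb P\Big(\|\Theta^\dagger\|\ge\frac{e\sqrt N}{(N-k+1)\tau}\Big)\le\tau^{N-k+1}.$$

We first show that a combination of random samples can match finitely many linear functionals of a smooth function, and that rough boundary data can be replaced by smooth ones. We then analyze the outermost step and the subsequent steps of the algorithm. In the following lemmas, $G$ is the span of $N$ independent copies $\gamma_1,\dots,\gamma_N$ of $\gamma$.

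**Lemma 3.4 (Matching linear functionals).** *Let $N\ge4$ and $0<\tau\le1$. Let $\mathcal Z$ be a finite, deterministic family of closed subspaces of $X$ of codimension at most $N/2$. With probability at least $1-e^{-N}-|\mathcal Z|\tau^{N/2}$, for every $Z\in\mathcal Z$ and $f\in Y$ there is $g\in G$ with*
$$f-g\in Z,\qquad \|g\|_X\le C\tau^{-1}\|f\|_Y.$$

*Proof.* For small $\lambda>0$, the expectation
$$\mathbb E\,e^{\lambda\|\gamma\|_X^2}=\prod_k(1-2\lambda\|e_k\|_X^2)^{-1/2}$$
is finite. Markov's inequality then gives
$$\mathbb P\Big(\sum_{i=1}^N\|\gamma_i\|_X^2>CN\Big)\le e^{-N}.\tag{3.4}$$

Fix $Z\in\mathcal Z$. After shrinking it, we may assume that it is the common kernel of $k=\lfloor N/2\rfloor$ linearly independent functionals $\lambda_1,\dots,\lambda_k\in X'$. Since $Y$ is dense in $X$, we may take them orthonormal in $Y'$. The matrix $\Theta=(\lambda_l(\gamma_i))_{l,i}$ then has independent standard normal entries.

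By Theorem 3.3, outside an event of probability at most $\tau^{N/2}$, it has full row rank and $\|\Theta^\dagger\|\le2e/(\tau\sqrt N)$. Set
$$y=\Theta^\dagger(\lambda_l(f))_l,\qquad g=\sum_iy_i\gamma_i.$$
Then $f-g\in Z$, and Bessel's inequality gives $|y|\le2e\|f\|_Y/(\tau\sqrt N)$. The bound on $g$ follows from (3.4) and the Cauchy–Schwarz inequality. A union bound over $\mathcal Z$ completes the proof. ∎

**Lemma 3.5 (Smoothing the boundary data).** *Let $1\le r\le2$ and $0<\eta\le1$, and let $w\in W^{1,p}(Q_r)$ have mean zero. There are $f\in Y$ and $\rho\in w-f+H^1_0(Q_r)$ with*
$$\|f\|_Y\le C\eta^{-s}\|w\|_{r,p},\qquad \|f\|_r\le C\|w\|_{r,p},\qquad \|\rho\|_r\le C\eta^\sigma\|w\|_{r,p}.$$

*Proof.* Extend $w$ to $\mathbb T$ with $W^{1,p}$-norm at most $C\|w\|_{r,p}$, and let $f$ be its mollification at scale $\eta$. This gives the first two bounds and
$$\eta^{-1}\|w-f\|_{L^p}+\|\nabla(w-f)\|_{L^p}\le C\|w\|_{r,p}.$$
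Let $\rho=\chi(w-f)$, where $\chi=\max\{0,1-\operatorname{dist}(\cdot,\partial Q_r)/\eta\}$. Then $\|\rho\|_{r,p}\le C\|w\|_{r,p}$, and the support of $\rho$ has measure at most $C\eta$. Hölder's inequality gives the third bound. ∎

**Lemma 3.6 (The outermost step).** *Assume (A1) and (A2). Let $1\le r-t<r\le2$, let $N\ge C$, and set $\sigma_0=\sigma/(4(s+\sigma))$. With probability at least $1-2e^{-N/2}$, for every $u\in\mathcal U$ there is $g\in G$ with*
$$\|g\|_r\le C,\qquad \|u-S_r(u_0+g)\|_{r-t,p}\le Ct^{-d/2}N^{-2\sigma_0}.$$

*Proof.* Let $Z\subset X$ consist of the functions with no Fourier modes of frequency at most $cN^{1/d}$. For small $c$ its codimension is at most $N/2$. Since $(d+1)/(2d)\ge1/2$, we have $\|z\|_r\le CN^{-1/2}\|z\|_X$ for $z\in Z$. Apply Lemma 3.4 to this single subspace, with $\tau=1/e$.

Let $w$ be $u-u_0$ minus its mean on $Q_r$. By (3.2), $\|w\|_{r,p}\le C$. Take $f,\rho$ from Lemma 3.5 and then $g$ from Lemma 3.4. We obtain
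$$\|\rho\|_r+\|f-g\|_r\le C(\eta^\sigma+N^{-1/2}\eta^{-s}).$$
For $\eta=N^{-1/(2(s+\sigma))}$, the right-hand side is at most $CN^{-2\sigma_0}$. In particular, $\|g\|_r\le C$.

Up to a constant, $u-S_r(u_0+g)$ has the same boundary values as $\rho+f-g$. The claim follows from (2.1) and (3.2). ∎

**Lemma 3.7 (A superlinear step).** *Assume (A1) and (A2). There are constants $\nu>0$ and $C_1$ with the following property. Let*
$$1\le r-t<r\le2,\qquad L\ge C_1(1+\log(1/t)),\qquad N\ge C_1(L/t)^{d-1},$$
*and set $R=e^{-L}$. With probability at least $1-2e^{-N}$, for all $u\in\mathcal U$ and $v\in H^1(Q_r)$ with $\|u-v\|_{r,p}\le R$, there is $g\in G$ such that*
$$\|g\|_X\le R^{1/2},\qquad \|u-S_r(v+g)\|_{r-t,p}\le R^{1+\nu}.$$

*Proof.* Set $\mu=\delta/8$ and $\nu=\mu\sigma/(2s)$.

*Step 1: a deterministic family of linearizations.* Apply Proposition 2.4 between $Q_4$ and $Q_3$, and then (3.2) between $Q_3$ and $Q_2$. This yields a set $\mathcal N\subset\mathcal U$ with $|\mathcal N|\le\exp(CL^d)$ such that each $u\in\mathcal U$ satisfies
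$$\|u-\bar u\|_{2,p}\le R\quad\text{for some }\bar u\in\mathcal N.\tag{3.5}$$

For $\bar u\in\mathcal N$, let $A=Da(x,\nabla\bar u)$. Denote by $H_Az$ the solution of $\operatorname{div}(A\nabla\,\cdot\,)=0$ in $z+H^1_0(Q_r)$. By Corollary 2.5, there is a closed subspace $Z_{\bar u}\subset X$ of codimension at most $C(L/t)^{d-1}$ such that
$$\|H_Az\|_{r-t/2}\le R\|H_Az\|_r\le CR\|z\|_X\qquad(z\in Z_{\bar u}).\tag{3.6}$$

For large $C_1$, these codimensions are at most $N/2$. Apply Lemma 3.4 to the family $(Z_{\bar u})$ with $\tau=R^\mu$. Again for large $C_1$,
$$|\mathcal N|\tau^{N/2}\le\exp(CL^d-\mu LN/2)\le e^{-N}.$$
We work on the resulting event, which does not depend on $u$ or $v$.

*Step 2: the boundary condition.* Given $u$ and $v$, choose $\bar u$ as in (3.5). Let $w$ be $u-v$ minus its mean on $Q_r$. Lemma 3.5 with $\eta=R^{\mu/s}$ gives $f$ and $\rho$ with
$$\|f\|_Y\le CR^{1-\mu},\qquad \|\rho\|_r\le CR^{1+2\nu}.$$
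By Step 1, there is $g\in G$ with
$$f-g\in Z_{\bar u},\qquad \|g\|_X\le CR^{1-2\mu}.\tag{3.7}$$

*Step 3: the nonlinear remainder.* Let $\tilde v=S_r(v+g)$ and $e=u-\tilde v$. Up to a constant, $e$ has the boundary values of $w-g$. Hence (3.3) gives $\|e\|_{r,p}\le CR^{1-2\mu}$. Moreover,
$$\operatorname{div}(A\nabla e+F)=0,\qquad F:=a(x,\nabla u)-a(x,\nabla\tilde v)-A\nabla e.$$
By (A2),
$$|F|\le M\big(|\nabla(u-\bar u)|+|\nabla e|\big)^{1+\delta}.$$
Since $p=2(1+\delta)$, it follows that
$$\|F\|_{L^2(Q_r)}\le CR^{(1-2\mu)(1+\delta)}\le CR^{1+\delta/2}.$$
The energy estimate now yields
$$\|e-H_A(w-g)\|_r\le CR^{1+\delta/2}.\tag{3.8}$$

*Step 4: the new error.* We have $H_A(w-g)=H_A\rho+H_A(f-g)$. Combining (3.6)–(3.8) gives
$$\|e\|_{r-t/2}\le C\big(R^{1+2\nu}+R^{2-2\mu}+R^{1+\delta/2}\big)\le CR^{1+2\nu}.$$
Since $e$ is a difference of solutions, (3.2) gives $\|e\|_{r-t,p}\le Ct^{-d/2}R^{1+2\nu}$. For large $C_1$, the lower bound on $L$ ensures both $Ct^{-d/2}R^\nu\le1$ and $CR^{1-2\mu}\le R^{1/2}$. ∎

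*Proof of Theorem 3.1.* Since $J\le\log^2n$, for large $n$ and all $j\le J$ we have
$$t_j\ge\frac1{2\log^4n},\qquad n_j\ge\frac{nt_j}2.\tag{3.9}$$
With a small constant $c_0\in(0,1]$, define
$$L_j=\max\big\{\sigma_0\log n,\ c_0n^{1/(d-1)}(1+\nu)^{1-j}\big\}.$$
Then $L_j\le(1+\nu)L_{j+1}$. If $J\ge C\log n$ with $C$ large, then $L_J=\sigma_0\log n$.

We apply Lemma 3.6 to $G_J$, and Lemma 3.7 to each $G_j$ with $j<J$, using
$$(r,t,L,N)=(r_j,t_j,L_{j+1},n_j).$$
The lower bound on $L$ holds for large $n$ by (3.9). The lower bound on $N$ holds provided that
$$L_{j+1}^{d-1}\,t_j^{-d}\le\frac n{2C_1}.$$
If $L_{j+1}=\sigma_0\log n$, the left-hand side is bounded by a power of $\log n$. Otherwise it equals
$$n\,c_0^{d-1}(1+\nu)^{-j(d-1)}(j(j+1))^d.$$
The factor depending on $j$ is bounded uniformly in $j$, so the condition holds for small $c_0$. By (3.9), the total failure probability is at most
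$$\sum_{j=1}^J2e^{-n_j/2}\le\exp(-n/\log^5n).$$

Suppose that none of these events fails, and let $u\in\mathcal U$. We choose $g_J,\dots,g_1$ successively so that
$$\|u-v_j\|_{r_{j-1},p}\le e^{-L_j}.\tag{3.10}$$
For $j=J$, Lemma 3.6 gives the bound $Ct_J^{-d/2}n_J^{-2\sigma_0}$, which is at most $n^{-\sigma_0}$ for large $n$. If (3.10) holds for $j+1$, then Lemma 3.7 provides $g_j$ with
$$\|u-v_j\|_{r_{j-1},p}\le e^{-(1+\nu)L_{j+1}}\le e^{-L_j}.$$

These choices satisfy $|\mathbf g|\le C+CJn^{-\sigma_0/2}\le C$. Finally, (3.10) for $j=1$ and Hölder's inequality give $\|u-\Psi(\mathbf g)\|_1\le C\exp(-c_0n^{1/(d-1)})$. For $n\ge n_0$, the prefactor is absorbed by taking $c=c_0/2$. ∎

**Remark 3.8 (Computing the corrections).** For a given target $u$, the correction in Lemma 3.7 can be found by convex least squares, without knowing $\mathcal N$. Let $A'=Da(x,\nabla v)$ and minimize $\|H_{A'}(u-v-g)\|_{r-t/2}$ over all $g\in G$ obeying the norm bound in (3.7). Step 3, with $v$ in place of $\bar u$, proves (3.8) with $A'$ for every such $g$. The minimizer therefore also achieves $\|e\|_{r-t/2}\le CR^{1+2\nu}$. Setting up this problem takes $N+1$ linear solves.

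### 3.3. Identifying local solutions by random test functions

The same random functions provide linear coordinates on $\mathcal U$, and this needs no differentiability of the flux. Fix a smooth cutoff $\chi$ that equals one on $Q_2$ and is supported in $Q_3$. Set $Pw=\chi(w-\bar w)$, where $\bar w$ is the mean of $w$ on $Q_3$. For independent copies $\gamma_1,\dots,\gamma_n$ of $\gamma$, define $\lambda_i(w)=\int_\Omega Pw\cdot\gamma_i$.

**Proposition 3.9.** *Assume (A1) and let $n\ge C$. With probability at least $1-2e^{-n}$, all $u,v\in\mathcal U$ with $\lambda_i(u)=\lambda_i(v)$ for $i=1,\dots,n$ satisfy*
$$\|u-v\|_1\le\exp(-cn^{1/(d-1)}).$$

*Proof.* Let $L=c_0n^{1/(d-1)}$ and $\varepsilon=e^{-L}$. By Proposition 2.4, $\mathcal U$ has an $\varepsilon^3$-net in $\|\cdot\|_3$ with at most $\exp(CL^d)$ elements.

For a difference $w'$ of two net points, the numbers $\lambda_i(w')$ are independent centered Gaussians with standard deviation $\|Pw'\|_{H^{-s}}$. If this deviation is at least $\varepsilon$, then $\max_i|\lambda_i(w')|\le\varepsilon^2$ has probability at most $\varepsilon^n$. The probability that this happens for some such pair is at most $\exp(CL^d-Ln)\le e^{-n}$, if $c_0$ is small. We exclude this event and the one in (3.4).

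Let $w=u-v$, and let $w'$ be the difference of the nearest net points. Then $|\lambda_i(w')|\le C\sqrt n\,\varepsilon^3\le\varepsilon^2$ for all $i$. Hence $\|Pw'\|_{H^{-s}}<\varepsilon$, and so $\|Pw\|_{H^{-s}}\le2\varepsilon$. By (2.2) and interpolation,
$$\|w\|_1\le C\|Pw\|_{L^2}\le C\|Pw\|_{H^{-s}}^{1/(s+1)}\|Pw\|_{H^1}^{s/(s+1)}\le C\varepsilon^{1/(s+1)}.\qquad∎$$

## 4. Analytic examples

We first show that the rates above cannot be improved, then that sampling on the outer boundary alone is insufficient. Finally, we assemble a global approximation.

### 4.1. The Laplace equation

**Proposition 4.1 (Optimality of the exponents).** *Let $m=1$ and $a(x,\xi)=\xi$.*

(i) *For small $\varepsilon$, covering $\mathcal U$ takes at least $\exp(c\log^d(1/\varepsilon))$ sets of diameter $\varepsilon$ in $\|\cdot\|_1$.*

(ii) *Let $\Phi$ map the unit ball of an $n$-dimensional seminormed space to $H^1(\Omega_{in})/\mathbb R$, with Lipschitz constant $\Lambda\le\exp(n^{1/(d-1)})$. Then some $u\in\mathcal U$ has distance at least $\exp(-Cn^{1/(d-1)})$ from the image of $\Phi$.*

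(iii) *Any $n$ linear functionals vanish on some $u\in\mathcal U$ with $\|u\|_1\ge\exp(-Cn^{1/(d-1)})$.*

By (3.1), the manifold of Theorem 3.1 belongs to the class in (ii) for large $n$.

*Proof.* The harmonic polynomials of degree at most $k$ that vanish at the origin form a space of dimension $N_k\ge ck^{d-1}$. Gradients of homogeneous harmonic polynomials of different degrees are orthogonal on balls centered at the origin. Comparing the balls of radii $1$ and $4\sqrt d$ gives $\|u\|_4\le b^k\|u\|_1$ on this space, with $b=b(d)>1$. Thus the restriction of $\mathcal U$ to $\Omega_{in}$ contains an $N_k$-dimensional ball of radius $b^{-k}$.

Choosing the smallest $k$ with $N_k>n$ proves (iii). Covering this ball by balls of radius $b^{-2k}$ takes at least $b^{kN_k}$ of them, which proves (i).

For (ii), suppose that the error is at most $\varepsilon=b^{-2k}/2$. The image of $\Phi$ is covered by $(1+2\Lambda/\varepsilon)^n$ balls of radius $\varepsilon$. Hence $b^{kN_k}\le(1+4\Lambda b^{2k})^n$, which implies $k^d\le Cn(k+n^{1/(d-1)})$. This fails when $k$ is a large multiple of $n^{1/(d-1)}$. ∎

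### 4.2. A problem for which the outer boundary does not suffice

The direct nonlinear analogue of the method in [4] is the manifold $\{S_4(g):g\in G\}$ for a random $n$-dimensional space $G$. It can fail even for fluxes that are smooth in the gradient.

**Theorem 4.2.** *Let $d\ge3$ and $m=1$. There are $\alpha,\beta,M,C$, depending only on $d$, with the following property. Let $n\ge2$, and let $G$ be the span of $n$ random elements of $H^1(\Omega)$ with any joint distribution. Then there are a deterministic flux satisfying (A1) and (A2) with $\delta=1$, and a solution $u^*\in\mathcal U$, such that with probability at least $1/3$,*
$$\inf_{g\in G}\|u^*-S_4(g)\|_1\ge n^{-C}.$$

We start from a linear medium in which one functional on $\Omega_{in}$ vanishes for all solutions. A nonlinear term then makes this functional measure the error close to $\partial\Omega$. The linear medium is a self-similar version of the Pliś–Miller example [22, 25]. We give the construction because we need a lower bound on the gradient.

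**Lemma 4.3.** *Let $d\ge3$. There are a bounded measurable matrix field $A$ on $\Omega$ with $\xi\cdot A\xi\ge\alpha_0|\xi|^2$ for some $\alpha_0>0$, a Lipschitz function $z\in H^1_0(\Omega)$, and a bounded field $F$ such that*
$$\int_\Omega A\nabla w\cdot\nabla z=\int_{\Omega_{in}}F\cdot\nabla w\qquad\text{for all }w\in H^1(\Omega).\tag{4.1}$$
*Moreover, there are a $(d-1)$-dimensional cube $P$ in a face of $\Omega$ and constants $b>1$, $0<q<1$ with the following property. Write $x'$ for the projection onto that face and $t$ for the distance from it. For all large $j$, we have $A=I$ and $|\nabla z|\ge q^j$ on*
$$D_j=\{x'\in P,\ (b-1)2^{-j}<t<b\,2^{-j}\}.$$

*Proof.* We first work on a cylinder with $2\pi$-periodic coordinates $x_1,\dots,x_{d-1}$ and axial coordinate $y$.

*One block.* We take
$$z=f_1(y)\cos x_1+f_2(y)\cos2x_2,\qquad A_0=\operatorname{diag}(1,k(y),1,\dots,1).$$
Let $\vartheta$ be a smooth step function, equal to $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $0\le y\le y_1+1$, with $y_1>2$, set
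$$f_1=(1-\vartheta(y-y_1))e^{-y},\qquad f_2=\epsilon\,\vartheta(y-1)e^{-y/2}.$$
Let $k=1$ on $[0,1]$ and $k=1/16$ on $(1,y_1+1]$.

Beyond $y_1+1$, set $f_1=0$ and continue $f_2$ by $f_2'=-\lambda f_2$. Here $\lambda$ increases smoothly from $1/2$ to $2$ with $\lambda'\le1/8$ and then stays constant. On this part take $k=(\lambda^2-\lambda')/4\in[1/32,1]$, so that $f_2''=4kf_2$. End the block at a point $y_2$ where $\lambda=2$ and $q:=f_2(y_2)\le1/4$.

Define two fields, with components in the directions $x_1,x_2$ only, by
$$V_1=\big(2\sin x_1\sin^22x_2,\ \tfrac12\cos x_1\sin2x_2\cos2x_2\big),$$
$$V_2=\big(\sin x_1\cos x_1\cos2x_2,\ \sin^2x_1\sin2x_2\big).$$
They satisfy $\operatorname{div}V_1=\cos x_1$ and $\operatorname{div}V_2=\cos2x_2$. Consequently,
$$W:=A_0\nabla z-(f_1''-f_1)V_1-(f_2''-4kf_2)V_2$$
is divergence free.

The term with $V_2$ is supported in $1\le y\le2$, where it is bounded by $C\epsilon|\sin x_1|\le C\epsilon|\partial_1z|$. The term with $V_1$ is supported in $y_1\le y\le y_1+1$, where it is bounded by
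$$Ce^{-y_1}|\sin2x_2|\le C\epsilon^{-1}e^{-y_1/2}|\partial_2z|.$$
Choose first $\epsilon$ small and then $y_1$ large, so that $|W-A_0\nabla z|\le|\nabla z|/64$. Define $A$ by
$$A^T=A_0+\frac{(W-A_0\nabla z)(\nabla z)^T}{|\nabla z|^2},$$
with $A=A_0$ where $\nabla z=0$. Then $A^T\nabla z=W$ and $\xi\cdot A\xi\ge|\xi|^2/64$. On $0<y<1$ we have $A=I$ and $|\nabla z|=e^{-y}$.

*Iteration.* At $y_2$, the value of $z$ and the axial component of $W$ are $q\cos2x_2$ and $-2q\cos2x_2$. These are the initial data of the same block after halving all lengths, exchanging $x_1$ and $x_2$, and multiplying $z$ by $q$. We can therefore concatenate infinitely many rescaled blocks, of total length $b=2y_2$.

On block $j$ we have $|z|+|\nabla z|+|W|\le C(2q)^j\to0$. On its initial part of length $2^{-j}$, we have $A=I$ and $|\nabla z|\ge(2q)^j/e$, which is at least $q^j$ for $j\ge2$.

For $-1\le y\le0$, set
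$$A=I,\qquad z=(1+y)\cos x_1,\qquad W=(\sin x_1,0,\dots,0,-(1+y)\cos x_1).$$
Now $W$ is divergence free on the whole cylinder $-1<y<b$, and both $z$ and the axial component of $W$ vanish at the two ends. Thus $\int W\cdot\nabla w=0$ for every $w\in H^1$ of the cylinder. The field $F=A^T\nabla z-W$ vanishes for $y>0$.

*Embedding.* Embed the cylinder smoothly in $\Omega_{in}$ as a tubular neighborhood of a $(d-1)$-torus, with $y=b$ as its outer boundary. Pull out a thin finger from a small neighborhood of a point of this boundary until it reaches a face of $\Omega$, and flatten its tip against that face. This gives a bi-Lipschitz embedding into $\overline\Omega$ that maps $\{y\le0\}$ into $\Omega_{in}$ and is a rigid motion near one point of the tip.

Transform $A,z,F$ by this change of variables. Outside the image, set $A=I$, $z=0$, and $F=0$. All the asserted properties follow. ∎

*Proof of Theorem 4.2.* In this proof, constants depend only on $d$ and are absorbed into powers of $n\ge2$. Let $Hg$ denote the solution of $\operatorname{div}(A\nabla\,\cdot\,)=0$ in $g+H^1_0(\Omega)$, with $A$ from Lemma 4.3.

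*Step 1: the target.* Let $N=2(n+1)$, and let $P'$ be the cube concentric with $P$ of half its size. Choose $N$ functions on the face with disjoint supports in $P'$, unit $L^2$-norm, and Lipschitz constants at most $n^C$. Extend them constantly in the normal direction. For $\psi$ in their span, $\|H\psi\|_4\le n^C\|\psi\|_{L^2(P')}$, and therefore
$$\|H\psi(\cdot,t)-\psi\|_{L^2(P')}\le t^{1/2}n^C\|\psi\|_{L^2(P')}.$$
Choose $j$ with $2^j\le n^C$ so that Lemma 4.3 applies and the right-hand side is at most $\frac12\|\psi\|_{L^2(P')}$ for $t\le b\,2^{-j}$.

Take boxes $E'\subset E\subset D_j$, with $E'$ having base $P'$, whose thicknesses and mutual boundary distances are at least $c2^{-j}$. Then $\|H\psi\|_{L^2(E')}\ge n^{-C}\|\psi\|_{L^2(P')}$. Hence there are solutions $h_1,\dots,h_N$ of the linear problem that are orthonormal in $L^2(E')$ and satisfy $\|h_i\|_4\le n^C$.

The space $V=(HG+\mathbb R)|_{E'}$ has dimension at most $N/2$, so
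$$\sum_{i=1}^N\operatorname{dist}_{L^2(E')}(h_i,V)^2\ge N/2.$$
Thus, for some deterministic index $i$, the squared distance has expectation at least $1/2$. Since the distance is at most $1$,
$$\mathbb P\big(\operatorname{dist}_{L^2(E')}(h_i,V)\ge\tfrac12\big)\ge\tfrac13.\tag{4.2}$$
Set $u^*=\lambda h_i$, with $\lambda>0$ chosen next.

*Step 2: the flux.* Let $\phi(\zeta)=\sqrt{1+|\zeta|^2}-1$, and define
$$a(x,\xi)=A(x)\xi+\frac{\alpha_0}2\,\mathbf 1_E(x)\,\phi(\xi-\nabla u^*(x))\frac{\nabla z(x)}{|\nabla z(x)|}.$$
The first and second derivatives of $\phi$ are bounded by $1$. Hence (A1) and (A2) hold with $\delta=1$ and constants depending only on $d$. The function $u^*$ is a solution. By (2.1), $\|u^*-u_0\|_4\le(\beta/\alpha)\|u^*\|_4$, so $u^*\in\mathcal U$ for some $\lambda\ge n^{-C}$.

*Step 3: the interior error controls the error on $E$.* Let $g\in G$, $w=S_4(g)-u^*$, and $\varepsilon=\|w\|_1$. We may assume $\varepsilon\le1$. The function $w$ solves
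$$\operatorname{div}(A\nabla w+B)=0,\qquad B=\frac{\alpha_0}2\mathbf 1_E\,\phi(\nabla w)\frac{\nabla z}{|\nabla z|}.$$
Testing with $z$ and using (4.1),
$$\frac{\alpha_0}2\int_E\phi(\nabla w)|\nabla z|=-\int_{\Omega_{in}}F\cdot\nabla w\le C\varepsilon.$$
Since $|\nabla z|\ge q^j\ge n^{-C}$ on $E$, both $\int_E\phi(\nabla w)$ and $\|B\|_{L^1}$ are at most $n^C\varepsilon$. The inequality $|\zeta|\le\phi(\zeta)+\sqrt{2\phi(\zeta)}$ and the Poincaré inequality on the box $E$ now give a constant $\kappa$ with
$$\|w-\kappa\|_{L^1(E)}\le n^C\sqrt\varepsilon.\tag{4.3}$$

*Step 4: comparison with the linear problem.* Write $w=Hg-u^*+w_0$. Then $w_0\in H^1_0(\Omega)$ and $\operatorname{div}(A\nabla w_0+B)=0$. Let $\zeta\in H^1_0(\Omega)$ solve
$$-\operatorname{div}(A^T\nabla\zeta)=\mathbf 1_E\operatorname{sign}w_0.$$
We have $\|\zeta\|_{H^1}\le C$, and $|\Delta\zeta|\le1$ on $D_j$. Interior estimates for the Laplacian give $\|\nabla\zeta\|_{L^\infty(E)}\le n^C$. Consequently,
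$$\|w_0\|_{L^1(E)}=\int_\Omega A\nabla w_0\cdot\nabla\zeta=-\int_EB\cdot\nabla\zeta\le n^C\varepsilon.$$

Together with (4.3), this bounds $Hg-u^*-\kappa$ by $n^C\sqrt\varepsilon$ in $L^1(E)$. That function is harmonic in $E$, so its $L^2(E')$-norm is also at most $n^C\sqrt\varepsilon$. On the event (4.2), the same norm is at least $\lambda/2\ge n^{-C}$. Hence $\varepsilon\ge n^{-C}$ for every $g\in G$. ∎

### 4.3. A global approximation by a partition of unity

Consider a flux satisfying (A1) and (A2) on the torus $\Omega_{gl}=\mathbb R^d/K\mathbb Z^d$, with an integer $K\ge8$, and let $u_{gl}$ be a periodic solution. For each lattice point $y$, let $\varrho_y$ be the multilinear hat function supported in $y+\overline{Q_1}$. Let $\Psi_y$ be the output of Algorithm 1 on $y+Q_4$. As in the generalized finite element method [2], define
$$\mathcal M=\Big\{\sum_y\varrho_y\big(\Psi_y(\mathbf g_y)+\kappa_y\big):\ |\mathbf g_y|\le C,\ \kappa_y\in\mathbb R^m\Big\}.$$
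This set has at most $n+m$ parameters per subdomain. Let $\operatorname{res}(v)$ be the norm of $\operatorname{div}a(x,\nabla v)$ dual to $\|\nabla\cdot\|_{L^2(\Omega_{gl})}$.

**Corollary 4.4.** *Let $n$ and $J$ be as in Theorem 3.1. Suppose that the problem is scaled so that each restriction $u_{gl}|_{y+Q_4}$ belongs to the corresponding set $\mathcal U$. With probability at least $1-K^d\exp(-n/\log^5n)$, every $v\in\mathcal M$ with $\operatorname{res}(v)\le2\inf_{\mathcal M}\operatorname{res}$ satisfies*
$$\|\nabla(u_{gl}-v)\|_{L^2(\Omega_{gl})}\le C|\Omega_{gl}|^{1/2}\exp(-cn^{1/(d-1)}).$$

*Proof.* By a union bound, Theorem 3.1 holds on all subdomains with the stated probability. Choose $\mathbf g_y$ accordingly, and choose $\kappa_y$ so that $e_y=u_{gl}-\Psi_y(\mathbf g_y)-\kappa_y$ has mean zero on $y+Q_1$. Bounded overlap and the Poincaré inequality give
$$\Big\|\nabla\sum_y\varrho_ye_y\Big\|_{L^2}^2\le C\sum_y\|\nabla e_y\|_{L^2(y+Q_1)}^2.$$
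Thus some element of $\mathcal M$ satisfies the asserted bound. By (A1), every $v$ obeys
$$\alpha\|\nabla(u_{gl}-v)\|_{L^2}\le\operatorname{res}(v)\le\beta\|\nabla(u_{gl}-v)\|_{L^2},$$
which transfers the bound to the near-minimizers of the residual. ∎

## 5. Conclusions

For strongly monotone, Lipschitz fluxes, the local solution set obeys the same entropy bound as for the Laplacian, however rough the dependence on $x$. If the flux is also $C^{1,\delta}$ in the gradient, Gaussian boundary conditions on $O(\log n)$ nested boundaries generate, with high probability, a manifold with the optimal worst-case rate $\exp(-cn^{1/(d-1)})$. In three or more dimensions, sampling on the outer boundary alone cannot achieve this rate uniformly over the same class.

These results concern the number of unknowns, for interior subdomains and at the continuous level. Evaluating the manifold still requires fine-scale solves, and we have not analyzed discretization or the cost of the global residual minimization. It remains open whether fewer than logarithmically many boundaries suffice, whether (A2) is needed for Algorithm 1, and what happens for degenerate laws such as the $p$-Laplacian.

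## References

[1] I. Babuška and R. Lipton, *Optimal local approximation spaces for generalized finite element methods with application to multiscale problems*, Multiscale Model. Simul. 9 (2011), 373–406.

[2] I. Babuška and J. M. Melenk, *The partition of unity method*, Internat. J. Numer. Methods Engrg. 40 (1997), 727–758.

[3] N. Boullé and A. Townsend, *Learning elliptic partial differential equations with randomized linear algebra*, Found. Comput. Math. 23 (2023), 709–739.

[4] A. Buhr and K. Smetana, *Randomized local model order reduction*, SIAM J. Sci. Comput. 40 (2018), A2120–A2151.

[5] V. M. Calo, Y. Efendiev, J. Galvis, and G. Li, *Randomized oversampling for generalized multiscale finite element methods*, Multiscale Model. Simul. 14 (2016), 482–501.

[6] S. Chen, Q. Li, J. Lu, and S. J. Wright, *Manifold learning and nonlinear homogenization*, Multiscale Model. Simul. 20 (2022), 1093–1126.

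[7] Z. Chen and J. J. Dongarra, *Condition numbers of Gaussian random matrices*, SIAM J. Matrix Anal. Appl. 27 (2005), 603–620.

[8] M. Efendiev, A. Miranville, and S. Zelik, *Exponential attractors for a nonlinear reaction-diffusion system in $\mathbb R^3$*, C. R. Acad. Sci. Paris Sér. I 330 (2000), 713–718.

[9] M. Giaquinta, *Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems*, Princeton University Press, 1983.

[10] K. Gröger, *A $W^{1,p}$-estimate for solutions to mixed boundary value problems for second order elliptic differential equations*, Math. Ann. 283 (1989), 679–687.

[11] N. Halko, P.-G. Martinsson, and J. A. Tropp, *Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions*, SIAM Rev. 53 (2011), 217–288.

[12] M. Hauck, C. Ma, and D. Peterseim, *Local approximation of A-harmonic functions and the super-localization conjecture*, arXiv:2610.25230, 2026.

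[13] B. R. Hunt and V. Yu. Kaloshin, *Regularity of embeddings of infinite-dimensional fractal sets into finite-dimensional spaces*, Nonlinearity 12 (1999), 1263–1275.

[14] K. Jin, *Local approximation widths for elliptic equations with measurable coefficients*, manuscript, 2026, as reported in [12].

[15] A. N. Kolmogorov and V. M. Tikhomirov, *ε-entropy and ε-capacity of sets in function spaces*, Uspekhi Mat. Nauk 14 (1959), 3–86.

[16] D. Kressner, D. Persson, and A. Uschmajew, *On the randomized SVD in infinite dimensions*, arXiv:2506.06882, 2025.

[17] M. G. Larson and A. Persson, *Tangent-space multiscale manifold methods for nonlinear elliptic problems*, arXiv:2607.12082, 2026.

[18] M. G. Larson and A. Persson, *Energy and localization of nonlinear multiscale manifold methods*, arXiv:2611.36640, 2026.

[19] P. Li and J. Wang, *Counting dimensions of L-harmonic functions*, Ann. of Math. 152 (2000), 645–658.

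[20] C. Ma, *A unified framework for multiscale spectral generalized FEMs and low-rank approximations to multiscale PDEs*, Found. Comput. Math. 26 (2026), 1699–1758.

[21] N. G. Meyers, *An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations*, Ann. Scuola Norm. Sup. Pisa 17 (1963), 189–206.

[22] K. Miller, *Nonunique continuation for uniformly parabolic and elliptic equations in self-adjoint divergence form with Hölder continuous coefficients*, Arch. Rational Mech. Anal. 54 (1974), 105–117.

[23] J. Moser, *A rapidly convergent iteration method and non-linear partial differential equations I*, Ann. Scuola Norm. Sup. Pisa 20 (1966), 265–315.

[24] G. Petrova and P. Wojtaszczyk, *Lipschitz widths*, Constr. Approx. 57 (2023), 759–805.

[25] A. Pliś, *On non-uniqueness in Cauchy problem for an elliptic second order differential equation*, Bull. Acad. Polon. Sci. Sér. Sci. Math. Astronom. Phys. 11 (1963), 95–100.

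[26] K. Smetana and A. T. Patera, *Optimal local approximation spaces for component-based static condensation procedures*, SIAM J. Sci. Comput. 38 (2016), A3318–A3356.

[27] K. Smetana and T. Taddei, *Localized model reduction for nonlinear elliptic partial differential equations: Localized training, partition of unity, and adaptive enrichment*, SIAM J. Sci. Comput. 45 (2023), A1300–A1331.
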